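# Optimal Linear and Low-degree Swap Regret for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in $\mathbb R^d$ where the learner competes with every transformation of its own actions from a class $\Phi$. For affine and low-degree polynomial transformations, the known efficient algorithms have regret of order $\sqrt T$. In this paper, we determine the optimal rate when the losses are $\alpha$-strongly convex and $G$-Lipschitz. If the transformations are linear in $k$ features of the action, we obtain regret $O(\frac{G^2}{\alpha}k\log T)$, although the class has $dk$ parameters. The bound holds with high probability for the actions actually played, and the algorithm accesses the action set only through Euclidean projections. For affine transformations we also give a deterministic algorithm. A matching lower bound shows that, for every fixed degree $q$ and $T\ge\mathrm{poly}(d)$, the minimax regret against degree-$q$ maps is $\Theta(\frac{G^2}{\alpha}d^q\log T)$. In addition, we give a generic conversion from online regression to $\Phi$-regret which preserves fast rates.

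## 1 INTRODUCTION

A learner with small external regret does as well as the best fixed action, but it can still make systematic mistakes. A forecaster may be consistently overconfident, and a seller may consistently underprice one product whenever it discounts another. Such mistakes are measured by $\Phi$-regret, the largest gain obtainable in hindsight by passing all actions through one map $\phi\in\Phi$. When all players in a game control this quantity, their play approaches a correlated equilibrium with respect to $\Phi$.

In high dimensions, recent work has concentrated on affine maps (*linear swap regret*) and low-degree polynomial maps. Efficient algorithms with regret of order $\sqrt T$ are now available for both (Daskalakis et al., 2025; Zhang et al., 2025; Anagnostides et al., 2026; Farina and Perdomo, 2026). However, many losses of interest, such as the Brier score, are strongly convex, and external regret is then only $\Theta(\frac{G^2}{\alpha}\log T)$ (Hazan et al., 2007; Abernethy et al., 2008). To our knowledge, the corresponding rate for linear and low-degree swap regret has not been determined, and no efficient method with logarithmic regret has been published for general convex sets.

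The existing tools fall short in three ways. First, the reduction of Gordon et al. (2008), combined with an algorithm for exp-concave losses, pays for every parameter of $\phi$. This gives $d^2\log T$ for affine maps. Second, that reduction has to optimize over $\Phi$ and compute fixed points, and both tasks are intractable in general. Third, the standard substitute for a fixed point is a random action which is fixed in expectation, and sampling it can create fluctuations of order $\sqrt T$.

We resolve all three difficulties and obtain the following results:

- We give an efficient algorithm with regret $O(\frac{G^2}{\alpha}(k\log T+\log\frac1\delta))$, with probability $1-\delta$, against maps which are linear in $k$ features. The losses need not be smooth and the features need not be continuous.
- We give a deterministic polynomial-time algorithm with linear swap regret $O(\frac{G^2}{\alpha}d\log T)$.
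- We prove an $\Omega(\frac{G^2}{\alpha}d^q\log T)$ lower bound for each fixed degree $q$. It holds for randomized learners, an oblivious adversary and the squared loss on a cube.
- We convert any online regression oracle for $\Phi$ into a $\Phi$-regret minimizer at an additive logarithmic cost. For maps of Sobolev smoothness $s>d/2$, this gives regret $O(T^{d/(2s+d)})$.

## 2 SETTING AND NOTATION

Let $\mathcal X\subset\mathbb R^d$ be a compact convex set of diameter $D$ which contains the origin, and let $\Pi$ be the Euclidean projection onto it. In round $t$, the learner picks $x_t\in\mathcal X$ and then observes a loss function $\ell_t:\mathcal X\to\mathbb R$. The loss may depend on the entire past, but not on the random numbers that the learner draws in round $t$. For a class $\Phi$ of maps $\mathcal X\to\mathcal X$, called *deviations*, the regret is
$$
R_\Phi(T):=\sup_{\phi\in\Phi}\sum_{t=1}^T\big[\ell_t(x_t)-\ell_t(\phi(x_t))\big].
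$$
This quantity is evaluated at the realized actions, and $\phi$ is chosen after they are known.

**Additional notation.** For $W\in\mathbb R^{d\times k}$ and a positive definite $V\in\mathbb R^{k\times k}$, let $\|W\|_V^2:=\mathrm{Tr}(WVW^\top)$. Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $[n]=\{1,\dots,n\}$. Constants in $O_q$, $\Omega_q$ and $\Theta_q$ depend only on $q$. All maps are measurable. Running times count arithmetic operations, projections, subgradients and feature evaluations.

### 2.1 FEATURE-BASED MODEL FOR DEVIATIONS

**Assumption 2.1.** For every loss $\ell=\ell_t$ and every $x\in\mathcal X$, there is a subgradient $g$ with $\|g\|\le G$ such that
$$
\ell(z)\ge\ell(x)+\langle g,z-x\rangle+\tfrac\alpha2\|z-x\|^2\qquad\text{for all }z\in\mathcal X .
$$

In particular, the losses are $G$-Lipschitz. Adding the inequalities for $(x,z)$ and $(z,x)$ shows that $D\le 2G/\alpha$. Applying the assumption at the midpoint of $x$ and $v$ gives
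$$
\ell(x)+\ell(v)\ge 2\,\ell\big(\tfrac{x+v}2\big)+\tfrac\alpha4\|x-v\|^2. \tag{1}
$$

**Assumption 2.2.** There is a known feature map $\psi:\mathcal X\to\mathbb R^k$ with $0<\|\psi(x)\|\le1$ such that each $\phi\in\Phi$ has the form $\phi(x)=W\psi(x)$ with $\|W\|_F\le B$.

The learner knows $\alpha$, $G$ and $B$. It has no test for whether a given matrix maps $\mathcal X$ into itself. We will use two instances of this model.

**Example 2.3 (Polynomial deviations).** Let $\Phi_q$ contain all polynomial maps $\mathcal X\to\mathcal X$ of total degree at most $q$. The case $q=1$ gives linear swap regret. Let $\psi(x)$ list the $k=\binom{d+q}{q}$ monomials in $x/D$, divided by $\sqrt k$. If $\mathcal X$ contains a ball of radius $r$ around the origin, we can take
$$
B=C_q\,kD\,(\sqrt d\,D/r)^q .
$$
Indeed, for each unit vector $e$, the polynomial $\langle e,\phi\rangle$ is bounded by $D$ on the cube $[-r/\sqrt d,r/\sqrt d]^d$. A monomial involves at most $q$ variables. Set the others to zero and use the equivalence of norms on degree-$q$ polynomials in $q$ variables. This bounds each vector coefficient by $C_qD(\sqrt dD/r)^q$.

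**Example 2.4 (Any $k$-dimensional space).** Suppose that the coordinates of all deviations lie in a $k$-dimensional space of continuous functions which contains the constants. Take a basis $b_1,\dots,b_k$ and points $x^1,\dots,x^k$ which maximize $|\det(b_i(x^j))|$, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, the basis defined by $L_i(x^j)=\mathbf 1\{i=j\}$ satisfies $|L_i|\le1$ on $\mathcal X$. Since $\phi=\sum_i\phi(x^i)L_i$, Assumption 2.2 holds with $\psi=(L_i)_i/\sqrt k$ and $B=kD$, whatever the shape of $\mathcal X$.

## 3 ONLINE ESTIMATES OF THE BEST DEVIATION

We first study a supervised problem in which the points $x_t$ are arbitrary. The estimator publishes a map $f_t:\mathcal X\to\mathcal X$, receives $(x_t,\ell_t)$ and pays $\ell_t(f_t(x_t))$.

The function $W\mapsto\ell_t(W\psi(x_t))$ is curved in all $d$ output directions at once. A single $k\times k$ matrix can therefore precondition every row of $W$. This form of the Online Newton Step (Hazan et al., 2007) was analyzed for multinomial generalized linear models by Modi and Tewari (2020), whose log-determinant term does not depend on the number of outputs. A related update appears in Simchowitz (2020).

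These methods project onto the parameter set, which we cannot access. As Luo et al. (2016) do for scalar predictions, we enforce feasibility only at the current point. Writing $\psi=\psi(x)$, define
$$
\mathrm{Corr}(W,V,x):=W+\frac{\big(\Pi(W\psi)-W\psi\big)\,\psi^\top V^{-1}}{\psi^\top V^{-1}\psi}. \tag{2}
$$
Because the rows share one preconditioner, this correction needs only a Euclidean projection in $\mathbb R^d$.

> **Algorithm 1** Online estimation of deviations
>
> 1. **Input:** $\psi,\alpha,\lambda$. Set $W_1=0$ and $V_0=\lambda I_k$.
> 2. **For** $t=1,2,\dots$:
>    - Publish $f_t(x)=\Pi(W_t\psi(x))$ and receive $x_t,\ell_t$.
>    - Let $\psi_t=\psi(x_t)$ and $v_t=f_t(x_t)$. Let $g_t$ be the subgradient of $\ell_t$ at $v_t$.
>    - Set $\widetilde W_t=\mathrm{Corr}(W_t,V_{t-1},x_t)$ and $V_t=V_{t-1}+\psi_t\psi_t^\top$.
>    - Set $W_{t+1}=\widetilde W_t-\frac1\alpha\, g_t\psi_t^\top V_t^{-1}$.

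**Theorem 3.1 (Regret of the estimator).** *For all sequences $(x_t,\ell_t)$, all $T$ and all $\phi\in\Phi$, Algorithm 1 satisfies*
$$
\sum_{t=1}^T\big[\ell_t(f_t(x_t))-\ell_t(\phi(x_t))\big]\le\frac{\alpha\lambda B^2}{2}+\frac{G^2}{2\alpha}\log\det(V_T/\lambda). \tag{3}
$$
*For $\lambda=kG^2/(\alpha B)^2$, the right-hand side is at most*
$$
U(T):=\frac{G^2k}{2\alpha}\left[1+\log\left(1+T\Big(\frac{\alpha B}{kG}\Big)^2\right)\right].
$$

The proof is in Appendix A. We use this value of $\lambda$ throughout Section 4. By maintaining $V_t^{-1}$ with rank-one updates, the estimator needs $O(dk+k^2)$ memory and $O(dk+k^2)$ operations per round.

## 4 NO-REGRET ALGORITHMS FOR STRONGLY CONVEX LOSSES

### 4.1 RANDOMIZED PLAY FOR GENERAL FEATURES

If $x_t$ were a fixed point of $f_t$, Theorem 3.1 would bound the $\Phi$-regret, as in Gordon et al. (2008). A deterministic learner cannot avoid fixed point computations (Hazan and Kale, 2007): on the losses $\ell_t(x)=\|x-\phi(x_t)\|^2$, its regret against $\phi$ is $\sum_t\|x_t-\phi(x_t)\|^2$.

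Zhang et al. (2024) and Cai et al. (2024) instead play a random point on an orbit of the map. This controls $\ell_t(x_t)-\ell_t(f_t(x_t))$ only in expectation. For example, take $f_t(x)=1-x$ and $\ell_t(x)=x^2$ on $[0,1]$. On the orbit $0,1,0,\dots$ the difference is $\pm1$, so its sum fluctuates at scale $\sqrt T$.

We use the orbit of the *averaged* map $x\mapsto(x+f_t(x))/2$, known as the Krasnoselskii iteration. This orbit need not converge. Its advantage is that inequality (1) supplies a negative term which pays for the sampling variance.

> **Algorithm 2** `Swap-ONS`
>
> 1. **Input:** $\psi,\alpha,\lambda$. Start Algorithm 1.
> 2. **For** $t=1,2,\dots$:
>    - Get $f_t$ and draw $J$ uniformly from $\{0,\dots,t-1\}$.
>    - Let $z_0=0$ and $z_{j+1}=\frac12(z_j+f_t(z_j))$. Play $x_t=z_J$.
>    - Observe $\ell_t$ and pass $(x_t,\ell_t)$ to Algorithm 1.

Round $t$ uses one subgradient, at most $t$ projections and feature evaluations, and $O(tdk+k^2)$ arithmetic operations.

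**Theorem 4.1 (Regret of `Swap-ONS`).** *Under Assumptions 2.1 and 2.2, for any $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all $T$,*
$$
R_\Phi(T)\le U(T)+\frac{4G^2}{\alpha}\log\frac{T+1}{\delta}.
$$
*Moreover, $\mathbb E[R_\Phi(T)]\le U(T)+\frac{4G^2}{\alpha}\log(T+1)$.*

Substituting the values of $B$ from the two examples, and using $D\le2G/\alpha$, we get:

**Corollary 4.2 (Polynomial deviations).** *With the monomial features of Example 2.3, with probability at least $1-\delta$,*
$$
R_{\Phi_q}(T)=O_q\left(\frac{G^2}{\alpha}\Big(d^q\log\frac{dTD}{r}+\log\frac1\delta\Big)\right).
$$

**Corollary 4.3 (Shape-independent bound).** *With the features of Example 2.4, for every $\mathcal X$,*
$$
\mathbb E[R_\Phi(T)]\le\frac{G^2}{\alpha}\Big[\frac k2\big(1+\log(1+4T)\big)+4\log(T+1)\Big].
$$

The features in Corollary 4.2 are explicit. We use Corollary 4.3 only to identify the minimax rate, and we do not claim that its basis can always be found efficiently.

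#### 4.1.1 Proof of Theorem 4.1

The main step does not depend on how the maps $f_t$ are produced.

**Lemma 4.4 (Cost of sampling).** *Let each $f_t:\mathcal X\to\mathcal X$ be determined before round $t$, and let $x_t$ be drawn as in Algorithm 2. Put $\eta=\alpha/(4G^2)$ and $S_T=\sum_{t\le T}[\ell_t(x_t)-\ell_t(f_t(x_t))]$. Then $e^{\eta S_T}/(T+1)$ is a nonnegative supermartingale with initial value $1$.*

*Proof.* Condition on the past and on $\ell_t$, so that only $J$ is random. Let $v_t=f_t(x_t)$ and
$$
\xi:=2\big[\ell_t(z_J)-\ell_t(z_{J+1})\big].
$$
The point $z_{J+1}$ is the midpoint of $x_t$ and $v_t$. Hence $|\xi|\le G\|x_t-v_t\|\le 2G^2/\alpha$, which gives $|\eta\xi|\le\frac12$. Inequality (1) now yields
$$
\ell_t(x_t)-\ell_t(v_t)\le\xi-\tfrac\alpha4\|x_t-v_t\|^2\le\xi-\eta\xi^2 .
$$
The mean of $\xi$ telescopes along the orbit:
$$
\mathbb E[\eta\xi]=\frac{2\eta}{t}\big[\ell_t(z_0)-\ell_t(z_t)\big]\le\frac{2\eta GD}{t}\le\frac1t .
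$$
Since $e^{a-a^2}\le1+a$ for $a\ge-\frac12$, we conclude that
$$
\mathbb E\big[e^{\eta(\ell_t(x_t)-\ell_t(v_t))}\big]\le1+\mathbb E[\eta\xi]\le\frac{t+1}{t}.\qquad\blacksquare
$$

Theorem 3.1 holds on every sample path and for all $\phi$ at once, so $R_\Phi(T)\le S_T+U(T)$. By Ville's maximal inequality, with probability at least $1-\delta$ we have $\eta S_T\le\log((T+1)/\delta)$ for all $T$. Jensen's inequality gives $\eta\,\mathbb E[S_T]\le\log(T+1)$. This proves the theorem. The argument uses no union bound over $\Phi$, which would have brought back the parameter count $dk$.

#### 4.1.2 Equilibrium bound for `Swap-ONS`

Consider a game with $m$ players. Suppose that each player's loss satisfies Assumption 2.1 in its own action, for every choice of the other actions, and that its deviations satisfy Assumption 2.2. A distribution over action profiles is an $\epsilon$-approximate $\Phi$-equilibrium if no player can lower its expected loss by more than $\epsilon$ by applying one of its deviations.

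**Corollary 4.5.** *Let all players run `Swap-ONS` with independent randomness. With probability at least $1-\delta$, the uniform distribution over the first $T$ played profiles is an $\epsilon$-approximate $\Phi$-equilibrium with*
$$
\epsilon=\frac1T\Big[U(T)+\frac{4G^2}{\alpha}\log\frac{m(T+1)}{\delta}\Big].
$$

*Proof.* Given the past, a player's loss function in round $t$ is independent of its own draw $J$. Apply Theorem 4.1 to each player with failure probability $\delta/m$. $\blacksquare$

The rate is thus $\widetilde O(k/T)$, with no smoothness or monotonicity assumption on the game.

### 4.2 DETERMINISTIC PLAY FOR AFFINE DEVIATIONS

When $\psi$ is affine, randomness can be removed. If an orbit of $x\mapsto W\psi(x)$ stays close to $\mathcal X$, its average is nearly a fixed point. If it does not, we have found a point at which the correction (2) makes progress. This dichotomy is a version of the semi-separation idea of Daskalakis et al. (2025). We amortize the corrections as in the infeasible projections of Garber and Kretzu (2022).

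> **Algorithm 3** `Affine-ONS`
>
> 1. **Input:** affine $\psi$, and $\alpha,G,\lambda$. Start Algorithm 1.
> 2. **For** $t=1,2,\dots$:
>    - (a) Let $z_0=0$ and $z_{j+1}=\Pi(W_t\psi(z_j))$ for $0\le j<t$.
>    - (b) If $\|W_t\psi(z_j)-z_{j+1}\|>G/(\alpha t)$ for some $j<t$, replace $W_t$ by $\mathrm{Corr}(W_t,V_{t-1},z_j)$ and return to (a).
>    - (c) Play $x_t=\frac1t\sum_{j<t}z_j$, observe $\ell_t$ and update as in Algorithm 1.

**Theorem 4.6 (Regret of `Affine-ONS`).** *Suppose that Assumptions 2.1 and 2.2 hold with an affine $\psi$. Even if each $\ell_t$ is chosen after $x_t$ is revealed, Algorithm 3 satisfies*
$$
R_\Phi(T)\le U(T)+\frac{3G^2}{\alpha}(1+\log T)\qquad\text{for all }T.
$$
*It uses $O(T^2+T^4/\lambda)$ projections in the first $T$ rounds.*

The proof is in Appendix B. For the features of Example 2.3, we have $1/\lambda=O(d^2D^2/r^2)$. The linear swap regret is therefore $O(\frac{G^2}{\alpha}d\log\frac{dTD}{r})$, and the running time is polynomial in $d$, $T$ and $D/r$.

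## 5 LOWER BOUND FOR POLYNOMIAL DEVIATIONS

Lower bounds for online regression do not transfer directly, because the learner chooses the points at which $\phi$ is evaluated. It can keep its features uninformative, or perturb them so that deviations perform badly. We therefore use one group of coordinates to force the learner to move and another to make it pay. This division also appears in the $\Omega(d\sqrt T)$ bound of Anagnostides et al. (2026) for linear losses.

**Theorem 5.1.** *Let $q\ge1$, $d\ge q+1$, $n=\lfloor d/(q+1)\rfloor$ and $T\ge(100\,n^{q+1})^{16\cdot8^q}$. Let $\mathcal X=[0,G/(\alpha\sqrt d)]^d$ and $\ell_t(x)=\frac\alpha2\|x-y_t\|^2$, where $y=(y_1,\dots,y_T)$ is a fixed sequence of vertices of $\mathcal X$. These losses satisfy Assumption 2.1, and every randomized learner has*
$$
\max_y\ \sup_{\phi\in\Phi_q}\ \mathbb E\sum_{t=1}^T\big[\ell_t(x_t)-\ell_t(\phi(x_t))\big]\ \ge\ \frac{G^2}{\alpha}\cdot\frac{n^{q+1}}{96\cdot8^q\,d}\,\log T=\Omega_q\Big(\frac{G^2}{\alpha}d^q\log T\Big).
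$$

The proof is in Appendix C. It divides time into $n^q$ phases and writes the phase number, in base $n$, into $q$ blocks of coordinates. A learner with small regret has to copy these digits. A degree-$q$ deviation can then read the phase from the learner's action and apply a separate correction in each phase.

The supremum in Theorem 5.1 is outside the expectation, so the bound also covers learners who are scored on mixed strategies. Together with Corollary 4.3, it determines the rate.

**Corollary 5.2 (Minimax rate).** *For each $q\ge1$ there is a constant $c_q$ such that, for $d\ge q+1$ and $T\ge d^{c_q}$, the minimax expected $\Phi_q$-regret under Assumption 2.1, in the worst case over $\mathcal X\subset\mathbb R^d$, is*
$$
\Theta_q\Big(\frac{G^2}{\alpha}\,d^q\log T\Big).
$$

## 6 FAST RATES FOR RICHER DEVIATION CLASSES

Lemma 4.4 allows us to replace Algorithm 1 by any estimator suited to the structure of $\Phi$. The maps it outputs need not belong to $\Phi$.

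**Theorem 6.1 (Regression-to-swap conversion).** *Let Assumption 2.1 hold. Suppose that an oracle publishes $f_t:\mathcal X\to\mathcal X$ before it receives $(x_t,\ell_t)$, and that on every sequence it guarantees*
$$
\sum_{t=1}^T\big[\ell_t(f_t(x_t))-\ell_t(\phi(x_t))\big]\le E_T\qquad\text{for all }\phi\in\Phi .
$$
*Then Algorithm 2 with this oracle has $R_\Phi(T)\le E_T+\frac{4G^2}{\alpha}\log\frac{T+1}{\delta}$ with probability at least $1-\delta$.*

*Proof.* We have $R_\Phi(T)\le S_T+E_T$. Apply Lemma 4.4 and Ville's inequality. $\blacksquare$

**Finite classes.** The losses are $(\alpha/G^2)$-exp-concave. The exponentially weighted average of the maps in $\Phi$ therefore has $E_T=\frac{G^2}{\alpha}\log|\Phi|$ (Cesa-Bianchi and Lugosi, 2006, Proposition 3.1). This gives logarithmic regret against any finite class, including maps with no fixed point.

**Smooth deviations.** Let $\mathcal X\subseteq[-1,1]^d$ and $s>d/2$. Let $\Phi^{s,B}$ contain the maps $\mathcal X\to\mathcal X$ of the form $\sum_{\nu\in\mathbb Z^d}(a_\nu\cos\langle\nu,x\rangle+b_\nu\sin\langle\nu,x\rangle)$ with
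$$
\sum_\nu(1+\|\nu\|^2)^s\big(\|a_\nu\|^2+\|b_\nu\|^2\big)\le B^2 .
$$

**Corollary 6.2.** *The kernel form of `Swap-ONS` with $\lambda=T^{d/(2s+d)}$ has $\Phi^{s,B}$-regret $O(T^{d/(2s+d)}+\log\frac1\delta)$ with probability at least $1-\delta$. The constant depends only on $d,s,B,G$ and $\alpha$.*

The proof is in Appendix D. The exponent is always below $1/2$. For $d=s=1$, we get regret $O(T^{1/3})$ against all $1$-Lipschitz maps of an interval into itself, even when the losses are not smooth.

## 7 DISCUSSION

We now compare our guarantees with earlier ones and describe what remains open.

| Method | Deviations | Regret | Polynomial time |
|---|---|---|---|
| Daskalakis et al. (2025) | affine | $\mathrm{poly}(d)\sqrt T$ | ✓ |
| Anagnostides et al. (2026) | affine | $d\sqrt T$ | ✓ |
| Zhang et al. (2025) | degree $q$ | $d^{O(q)}\sqrt T$ | ✓ |
| Gordon et al. (2008) with Hazan et al. (2007) | degree $q$ | $d^{q+1}\log T$ | ✗ |
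| `Swap-ONS` (this work) | degree $q$ | $d^{q}\log T$ (optimal) | ✓ |

*Table 1: Dependence on $d$ and $T$ for general convex sets and fixed $q$. The first three bounds are stated for linear losses and need no curvature.*

### 7.1 RELATED WORK

**Linear and low-degree swap regret.** Gordon et al. (2008) reduced $\Phi$-regret to external regret over $\Phi$ and a fixed point computation, extending Blum and Mansour (2007). Daskalakis et al. (2025) showed that the set of affine self-maps is intractable given oracle access to $\mathcal X$, and still obtained an efficient learner. Zhang et al. (2024, 2025) treated polynomial deviations through expected fixed points. Anagnostides et al. (2026) attained the optimal $d\sqrt T$ rate for linear losses. Farina and Perdomo (2026) gave a route to $\sqrt T$ regret through multicalibration, which also covers kernel classes. Pollatos and Marchesi (2026) go below $\sqrt T$ in self-play on polytopes. Our bounds use curvature instead of self-play and hold against an adversary.

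**Swap regret with curved losses.** Stoltz and Lugosi (2005) obtained logarithmic internal regret in portfolio selection. Fishelson et al. (2025) compete with *all* maps by discretizing $\mathcal X$, and their bounds are powers of $T$ whose exponent tends to one with $d$. For indicator features, Algorithm 1 splits into one gradient descent per cell, which resembles their construction. Hu et al. (2026) prove an $\widetilde O(\sqrt T)$ bound against all maps for convex losses on an interval.

**Fast rates with high probability.** The use of a midpoint to create a negative quadratic term is known in statistical aggregation. The closest instance is the online-to-batch conversion of van der Hoeven et al. (2023). In Lemma 4.4, the midpoint also defines the dynamics along which the mean telescopes.

### 7.2 REMAINING GAPS

Our bounds match in $d$, $T$, $G$ and $\alpha$ for fixed $q$, but they do not match in $q$. Each digit in the lower bound construction costs an eighth root, which also makes the required polynomial horizon very large. The lower bound is proved on a cube. Sets with fewer self-maps, such as the Euclidean ball, may allow smaller regret. Finally, our algorithms query a subgradient at $f_t(x_t)$ rather than at $x_t$, and their cost per round grows with $t$.

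## 8 CONCLUSION AND FUTURE WORK

We have shown that, under strong convexity, competing with transformations of one's own actions costs one logarithm per feature, regardless of the number of output coordinates. This rate can be attained with Euclidean projections and is optimal for affine and fixed-degree polynomial deviations. Natural next steps are to find the optimal rate for each individual action set, to make the cost per round polylogarithmic in $T$, and to handle bandit feedback.

## A PROOF OF THEOREM 3.1

We first show that a correction moves the estimate toward every valid deviation.

**Lemma A.1.** *Let $V\succ0$, $\psi=\psi(x)$, $u=W\psi$, $v=\Pi(u)$ and $\widetilde W=\mathrm{Corr}(W,V,x)$. Then $\widetilde W\psi=v$, and every $W^*$ with $W^*\psi\in\mathcal X$ satisfies*
$$
\|\widetilde W-W^*\|_V^2\le\|W-W^*\|_V^2-\frac{\|u-v\|^2}{\psi^\top V^{-1}\psi}.
$$

*Proof.* The first claim follows from (2). Let $c=\psi^\top V^{-1}\psi$. Expanding $W-W^*=(\widetilde W-W^*)+(u-v)\psi^\top V^{-1}/c$ gives
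$$
\|W-W^*\|_V^2=\|\widetilde W-W^*\|_V^2+\frac2c\langle u-v,\,v-W^*\psi\rangle+\frac{\|u-v\|^2}{c}.
$$
The inner product is nonnegative, because $v$ is the projection of $u$ onto a convex set which contains $W^*\psi$. $\blacksquare$

Fix $\phi=W^*\psi\in\Phi$. Put $p_t=\phi(x_t)$, $h_t=\psi_t^\top V_t^{-1}\psi_t$ and $P_t=\|W_t-W^*\|_{V_{t-1}}^2$. Since $(\widetilde W_t-W^*)\psi_t=v_t-p_t$, the update rule and Lemma A.1 give
$$
\begin{aligned}
P_{t+1}&=\|\widetilde W_t-W^*\|_{V_t}^2-\tfrac2\alpha\langle g_t,v_t-p_t\rangle+\tfrac{h_t}{\alpha^2}\|g_t\|^2\\
&=\|\widetilde W_t-W^*\|_{V_{t-1}}^2+\|v_t-p_t\|^2-\tfrac2\alpha\langle g_t,v_t-p_t\rangle+\tfrac{h_t}{\alpha^2}\|g_t\|^2\\
&\le P_t+\|v_t-p_t\|^2-\tfrac2\alpha\langle g_t,v_t-p_t\rangle+\tfrac{G^2}{\alpha^2}h_t .
\end{aligned}\tag{4}
$$
Combining this with Assumption 2.1 at $v_t$, we get
$$
\ell_t(v_t)-\ell_t(p_t)\le\langle g_t,v_t-p_t\rangle-\tfrac\alpha2\|v_t-p_t\|^2\le\tfrac\alpha2(P_t-P_{t+1})+\tfrac{G^2}{2\alpha}h_t .
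$$
We have $P_1\le\lambda B^2$. Also $\det V_{t-1}/\det V_t=1-h_t\le e^{-h_t}$, so $\sum_th_t\le\log\det(V_T/\lambda)$. Summing over $t$ proves (3).

Finally, $\mathrm{Tr}(V_T)\le k\lambda+T$. The AM-GM inequality gives $\log\det(V_T/\lambda)\le k\log(1+T/(k\lambda))$, and substituting $\lambda$ yields $U(T)$. $\blacksquare$

## B PROOF OF THEOREM 4.6

**Number of corrections.** Since $0\in\mathcal X$, we can apply Lemma A.1 and (4) with $W^*=0$. The potential $\|W_t\|_{V_{t-1}}^2$ starts at zero and is nonnegative. By (4), step (c) raises it by at most $(D+G/\alpha)^2\le9G^2/\alpha^2$ per round.

We have $\psi^\top V_{t-1}^{-1}\psi\le1/\lambda$. Each correction in step (b) of a round $t\le T$ therefore lowers the potential by at least $\lambda G^2/(\alpha T)^2$. So there are at most $9T^3/\lambda$ such corrections, and step (a) is run at most $T+9T^3/\lambda$ times. Each run uses at most $T$ projections.

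**Regret.** Every $\phi\in\Phi$ maps all of $\mathcal X$ into $\mathcal X$. By Lemma A.1, the extra corrections can only decrease the potentials $P_t$ of Appendix A. Hence the bound $\sum_t[\ell_t(v_t)-\ell_t(\phi(x_t))]\le U(T)$ remains valid, where $v_t=\Pi(W_t\psi(x_t))$ is computed from the final $W_t$ of round $t$.

Since $\psi$ is affine,
$$
W_t\psi(x_t)-x_t=\frac1t\sum_{j<t}\big(W_t\psi(z_j)-z_{j+1}\big)+\frac{z_t-z_0}{t}.
$$
This vector has norm at most $G/(\alpha t)+D/t\le3G/(\alpha t)$. The projection is nonexpansive and fixes $x_t$, so $\|v_t-x_t\|\le3G/(\alpha t)$. It follows that $\ell_t(x_t)-\ell_t(v_t)\le3G^2/(\alpha t)$, and summing over $t$ completes the proof. $\blacksquare$

## C PROOF OF THE LOWER BOUND

The gradients of the stated losses have norm at most $G$, so Assumption 2.1 holds. By rescaling, we may work with $\mathcal X=[0,1]^d$, $\ell_t(x)=\|x-y_t\|^2$ and $y_t\in\{0,1\}^d$. Regret in the original problem is $G^2/(2\alpha d)$ times regret in this one.

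Fix a learner. Let $\bar R$ be the supremum, over fixed $y$ and $\phi\in\Phi_q$, of its expected regret against $\phi$. Put $N=n^q$ and $\beta=8^{-q}/4$, so that $T\ge(100nN)^{4/\beta}$. It suffices to prove
$$
\bar R\ge\tfrac{\beta}{12}\,nN\log T. \tag{5}
$$
We have $\sqrt T\ge nNT^{1/4}\ge\frac14nN\log T$. We can therefore assume that $\bar R\le\sqrt T$.

### C.1 THE LEARNER MUST REVEAL THE PHASE

Index $(q+1)n$ of the coordinates by pairs $(l,c)\in[q+1]\times[n]$. Split $[T]$ into $N$ consecutive phases, each of length at least $T/(2N)$, and label them by the words of $[n]^q$ in lexicographic order.

For a word $\omega\in[n]^l$ with $0\le l\le q$, let $I_\omega$ be the interval formed by the phases whose labels begin with $\omega$, and let
$$
w_\omega(x)=\prod_{i=1}^{l}x_{(i,\omega_i)}\in[0,1].
$$
For the empty word, $I_\omega=[T]$ and $w_\omega=1$. Call a sequence $y$ *$l$-regular* if $y_{t,(i,c)}=\mathbf 1\{c=\omega_i\}$ for all $i\le l$ and $c\in[n]$, whenever $t$ lies in the phase labeled $\omega$. The other coordinates are unrestricted.

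**Lemma C.1.** *Let $\epsilon_0=T^{-1/4}$ and $\epsilon_l=4\epsilon_{l-1}^{1/8}$. For every $l\le q$, every $l$-regular $y$ and every $\omega\in[n]^l$,*
$$
\frac1T\,\mathbb E\sum_{t=1}^T\big|w_\omega(x_t)-\mathbf 1\{t\in I_\omega\}\big|\le\epsilon_l .
$$

*Proof.* We use induction on $l$. The case $l=0$ is trivial. Fix an $l$-regular $y$, a word $\omega\in[n]^{l-1}$ and $c\in[n]$. We prove the claim for the word $\omega c$. Write $j=(l,c)$, $\epsilon=\epsilon_{l-1}$ and $\gamma=T^{-1/4}$, and note that $\gamma\le\epsilon$.

On $I_\omega$ we have $y_{t,j}=\mathbf 1\{t\in I_{\omega c}\}$. Thus $I_\omega$ splits into consecutive intervals $J_1,J_2,J_3$, possibly empty, on which $y_{t,j}$ equals $0,1,0$ respectively. Let $e_0=0$ and
$$
e_i=\frac1T\,\mathbb E\sum_{t\in J_1\cup\dots\cup J_i}|x_{t,j}-y_{t,j}|,\qquad Q_i=\frac1T\,\mathbb E\sum_{t\in J_i}(x_{t,j}-y_{t,j})^2 .
$$
We claim that
$$
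Q_i\le e_{i-1}+2\epsilon. \tag{6}
$$

This is clear if $J_i$ is empty. Otherwise, let $b$ be the value of $y_{t,j}$ on $J_i$. Form $y'$ from $y$ by setting coordinate $j$ to $b$ from the start of $J_i$ until round $T$. The sequence $y'$ is $(l-1)$-regular. It agrees with $y$ until the end of $J_i$, so the learner's actions up to that time have the same law under $y$ and $y'$.

Consider the deviation which changes only coordinate $j$, by
$$
x_j\mapsto x_j+\gamma\,w_\omega(x)\,(b-x_j).
$$
It has degree at most $l$. It maps the cube into itself, because $\gamma w_\omega\in[0,1]$. Put $A_t=(b-x_{t,j})(y'_{t,j}-x_{t,j})\in[-1,1]$. On $y'$, the gain of this deviation in round $t$ is at least
$$
2\gamma\,w_\omega(x_t)A_t-\gamma^2\ \ge\ 2\gamma\Big(\mathbf 1\{t\in I_\omega\}A_t-\big|w_\omega(x_t)-\mathbf 1\{t\in I_\omega\}\big|\Big)-\gamma^2 .
$$
Before $J_i$, we have $A_t\ge-|x_{t,j}-y_{t,j}|$. From the start of $J_i$ on, we have $A_t=(b-x_{t,j})^2\ge0$. Averaging over $t$ and applying the induction hypothesis to $y'$, we obtain
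$$
\gamma^2\ \ge\ \bar R/T\ \ge\ 2\gamma\,(Q_i-e_{i-1}-\epsilon)-\gamma^2 .
$$
Since $\gamma\le\epsilon$, this proves (6).

By the Cauchy-Schwarz inequality, $e_i\le e_{i-1}+\sqrt{Q_i}$. Let $u_i=\min\{1,e_i+2\epsilon\}$. If $u_{i-1}<1$, then (6) gives $u_i\le u_{i-1}+\sqrt{u_{i-1}}\le2\sqrt{u_{i-1}}$. The bound $u_i\le2\sqrt{u_{i-1}}$ is trivial if $u_{i-1}=1$. Starting from $u_0\le2\epsilon$, we get $u_3\le2^{15/8}\epsilon^{1/8}\le\epsilon_l$.

Finally, $w_{\omega c}(x)=w_\omega(x)\,x_j$, so
$$
\big|w_{\omega c}(x_t)-\mathbf 1\{t\in I_{\omega c}\}\big|\le\big|w_\omega(x_t)-\mathbf 1\{t\in I_\omega\}\big|+\mathbf 1\{t\in I_\omega\}\,|x_{t,j}-y_{t,j}| .
$$
The left-hand side is also at most $1$. By the induction hypothesis for $y$, its expected average is at most $\min\{1,\epsilon+e_3\}\le u_3$. $\blacksquare$

Solving the recursion gives $\epsilon_q\le4^{8/7}T^{-\beta}\le5T^{-\beta}$.

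### C.2 EACH PHASE COSTS A LOGARITHM

Let $\rho^2=T^{\beta-1}/(5N)$. The condition on $T$ ensures that $\rho\le1/(4N)$. For each phase $\omega\in[n]^q$, and each of the $n$ coordinates $j=(q+1,c)$, draw an independent $\theta_{\omega,j}$ with density
$$
\frac1\rho\cos^2\frac{\pi(\theta-1/2)}{2\rho}\qquad\text{on }\big[\tfrac12-\rho,\tfrac12+\rho\big].
$$
Let $y$ be $q$-regular. Given $\theta$, draw $y_{t,j}\sim\mathrm{Bernoulli}(\theta_{\omega(t),j})$ independently, where $\omega(t)$ is the phase of round $t$. Set any unused coordinates of $y_t$ to zero.

Define a deviation $\phi^\theta$ which acts on these $n$ coordinates by
$$
\phi^\theta_j(x)=\tfrac12+\sum_{\omega\in[n]^q}\big(\theta_{\omega,j}-\tfrac12\big)\,w_\omega(x)
$$
and leaves the others unchanged. Since $N\rho\le\frac14$, it belongs to $\Phi_q$.

The bound $\bar R$ applies to every realization of $(y,\phi^\theta)$, and hence to their average. Given $\theta$, the label $y_{t,j}$ is independent of $x_t$. Therefore
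$$
\bar R\ge\sum_j\ \mathbb E\sum_{t=1}^T\Big[(x_{t,j}-\theta_{\omega(t),j})^2-\big(\phi^\theta_j(x_t)-\theta_{\omega(t),j}\big)^2\Big]. \tag{7}
$$

**Error of the deviation.** We have
$$
\phi^\theta_j(x_t)-\theta_{\omega(t),j}=\sum_\omega\big(\theta_{\omega,j}-\tfrac12\big)\big(w_\omega(x_t)-\mathbf 1\{t\in I_\omega\}\big).
$$
By the Cauchy-Schwarz inequality, its square is at most $\rho^2N\sum_\omega|w_\omega(x_t)-\mathbf 1\{t\in I_\omega\}|$. Lemma C.1 holds for every realization of $y$. For each $j$, the expected sum of these squares over $t$ is thus at most $\rho^2N^2\cdot5T^{1-\beta}=N$.

**Error of the learner.** We use the van Trees inequality (Gill and Levit, 1995). Suppose that a scalar parameter has an absolutely continuous prior density which vanishes at the ends of its supporting interval and has Fisher information $\mathcal I_0$. Suppose also that each of $s$ independent observations from a regular model has Fisher information at most $\mathcal I$. Then every estimator has mean squared error at least $1/(s\mathcal I+\mathcal I_0)$.

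Here $\mathcal I_0=\pi^2/\rho^2\le10/\rho^2$, and a Bernoulli observation with mean in $[\frac14,\frac34]$ has information at most $6$. After $s$ rounds of phase $\omega$, the learner has seen $s$ samples with mean $\theta_{\omega,j}$. Everything else it knows is independent of this parameter and of these samples. Its expected total error on coordinate $j$ during the phase is therefore at least
$$
\int_0^{T/(2N)}\frac{ds}{6s+10/\rho^2}\ \ge\ \frac16\log\frac{0.06\,T^\beta}{N^2}\ \ge\ 1+\frac{\beta}{12}\log T .
$$
The last step uses $T^{\beta/2}\ge10^4N^2$ and $\log600>6$.

Substituting both bounds in (7), each of the $n$ coordinates contributes at least $N(1+\frac\beta{12}\log T)-N$. This proves (5) and Theorem 5.1. $\blacksquare$

## D OMITTED PROOFS FROM SECTION 6

*Proof of Corollary 6.2.* Use the features
$$
\psi(x)=\Big((1+\|\nu\|^2)^{-s/2}\big(\cos\langle\nu,x\rangle,\ \sin\langle\nu,x\rangle\big)\Big)_{\nu\in\mathbb Z^d}.
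$$
They form a nonzero vector in $\ell^2$, because $s>d/2$. Every $\phi\in\Phi^{s,B}$ equals $W\psi$ for an operator $W$ of Hilbert-Schmidt norm at most $B$.

The proof of (3) uses neither the finiteness of $k$ nor the bound $\|\psi\|\le1$. It remains valid when $\log\det(V_T/\lambda)$ is read as $\log\det(I_T+K_T/\lambda)$, where $K_T$ is the Gram matrix of $\psi_1,\dots,\psi_T$. The rows of $W_t$ lie in the span of $\psi_1,\dots,\psi_{t-1}$, so the algorithm can be run with kernel evaluations.

Apply Hadamard's inequality to $V_T/\lambda$ for finite truncations of $\psi$, and pass to the limit. This gives
$$
\log\det(I_T+K_T/\lambda)\le2\sum_{\nu\in\mathbb Z^d}\log\Big(1+\frac{T/\lambda}{(1+\|\nu\|^2)^s}\Big)=O\big((T/\lambda)^{d/(2s)}\big).
$$
The last step compares the sum with an integral and rescales by $(T/\lambda)^{1/(2s)}$. The resulting integral $\int_{\mathbb R^d}\log(1+\|u\|^{-2s})\,du$ is finite for $s>d/2$.

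For $\lambda=T^{d/(2s+d)}$, both terms in (3) are $O(T^{d/(2s+d)})$. Theorem 6.1 completes the proof. $\blacksquare$
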